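\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\providecommand{\keywords}[1]{\textbf{\textit{keywords:}} #1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\dist}{\mbox{\bf dist}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Determinism for Incremental Methods\\ with Thin Constraint Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the $\mathcal O(1/\sqrt K)$ rate of the primal-dual incremental gradient method can be improved without randomization. The problem lives on the unit ball of $\R^n$ and has $m\ge 8$ conic constraint blocks, each described by a matrix with $p$ rows and norm at most one. A method may visit the blocks in any adaptive order and ask an arbitrary question at each visit. If $p\gtrsim K$, $n\gtrsim K^3(p+\log m)$, and the answers average at most $cpn/K^3$ bits, we prove that every deterministic method has worst-case infeasibility $\Omega(\sqrt m/K)$ after $K$ epochs. For linear equations in a polynomially larger dimension, the same bound holds, the rate $\sqrt m/K$ is attained with answers of $\mathcal O(n\log n)$ bits, and randomized methods escape the bound. In particular, when $m$ equations in $n=m^5$ unknowns are read cyclically with $\mathcal O(n\log n)$ bits of memory, residual $m^{-1/2}$ takes two epochs with randomization and $\Omega((m/\log m)^{1/3})$ epochs without it.
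\end{abstract}
\keywords{Incremental Methods; Lower Bounds; Conic Constraints; Randomization.}

\section{Introduction}
When an optimization problem has many constraints, it is natural to process them a few at a time. We study the limits of this approach for
\begin{align}\label{p1}
\min_{x\in X}\ f(x)=\sum_{i=1}^m f_i(x)\quad\mbox{s.t.}\quad A_ix-b_i\in-\mathcal K_i,\quad i=1,\dots,m,
\end{align}
where the $f_i$ are convex and the $\mathcal K_i$ are closed convex cones. We write $A$, $b$ for the stacked data and $\mathcal K$ for the product cone. Throughout, $X$ is the unit ball of $\R^n$ and $\|A_i\|\le1$. The infeasibility of $x$ is $\dist_{-\mathcal K}(Ax-b)$, and an epoch consists of $m$ visits to the blocks.

\paragraph{Motivation.} The primal-dual incremental gradient (PDIG) method of Jalilzadeh \cite{pdig} comes with an $\mathcal O(1/\sqrt K)$ bound on suboptimality and infeasibility after $K$ epochs. It has three attractions: each step touches only a few rows of $A$, it needs little memory, and it is deterministic. One could try to speed it up by choosing the order adaptively, by projecting exactly onto the sets $\{x\mid A_ix-b_i\in-\mathcal K_i\}$, or by collecting compressed summaries of the blocks. A lower bound for a specified oracle cannot exclude the last option. We therefore allow any question about a block and limit only the length of the answer. Our hard instances have the following forms, with $A_i\in\R^{p\times n}$ and $d\triangleq mp$.

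\paragraph{Example 1.} (Noisy measurements) Here $f=0$ and the constraints are $\|A_ix-b_i\|\le\tau$ for a known $\tau>0$. After appending a constant coordinate, they are second-order cone constraints, as in the basis pursuit denoising example of \cite{pdig}. The infeasibility equals $\big(\frac12\sum_i(\|A_ix-b_i\|-\tau)_+^2\big)^{1/2}$.

\paragraph{Example 2.} (Sum of norms) Here $f_i(x)=\|A_ix-b_i\|$, which is nonsmooth and $1$-Lipschitz, and the only constraint is $x\in X$.

\paragraph{Example 3.} (Linear equations) Here $f=0$ and $\mathcal K_i=\{0\}$, and $Ax=b$ is promised to have a solution of norm at most $1/2$. The infeasibility is the residual $\|Ax-b\|$.

\paragraph{Related work.} Ouyang and Xu \cite{ox}, building on Nemirovski \cite{nem}, proved an $\Omega(1/K)$ bound for affinely constrained problems when $A$ is accessed through matrix-vector products. Recent bounds for linear systems in that model appear in \cite{dem}. The work closest to ours is that of Woodworth and Srebro \cite{ws}. They showed that, for finite sums with gradient and proximal oracles, deterministic methods lose a factor of about $\sqrt m$ against randomized ones. Gaps between particular cyclic and randomized methods are given in \cite{sy}. Each of these results fixes the oracle or the method.

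Less is known for arbitrary messages. Arjevani and Shamir \cite{as} bounded the number of rounds in distributed optimization under a structural assumption on the iterates. They removed the assumption for one round and asked for its removal for several rounds. The bounds in \cite{ak,vww} count total bits rather than rounds. In the streaming model, \cite{dkshamir} gives a quadratic memory bound for one-pass regression, and \cite{akz} gives a bound for exact linear programming that is informative for at most logarithmically many passes. To our knowledge, no earlier result establishes the rate $\sqrt m/K$ for arbitrary questions, or a polynomial gap between deterministic and randomized pass counts for approximately solving linear equations in nearly linear memory.

Our proof borrows the alternating chain from \cite{as}, and from \cite{ws} the idea of placing the next link in the components that were just left unvisited. Maintaining a large set of consistent inputs and fixing one coordinate at a time is a standard device in communication complexity \cite{rm}. The new step joins such sets into a chain approximately, by Gaussian concentration, while controlling both the accumulated error and the feasibility of all other rows.

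\paragraph{Contribution.} Theorem \ref{th1} covers deterministic methods with adaptive order and unlimited memory whose answers average at most $cpn/K^3$ bits. For $m\ge8$, $p\gtrsim K$ and $n\gtrsim K^3(p+\log m)$, it gives infeasibility $\Omega(\sqrt m/K)$ in Example 1 and suboptimality $\Omega(m/K)$ in Example 2. The infeasibility bound extends to Example 3 when also $n\gtrsim mK(p+\log m)$, and there it is tight if answers of $\mathcal O(n\log n)$ bits are allowed. Theorem \ref{th2} treats cyclic methods with limited memory for linear equations with $n\gtrsim d^3$, and allows blocks of a single row.

Determinism is essential. For linear equations with $n\ge d^3/\epsilon^4$, a standard random sketch reaches residual $\epsilon$ in two epochs (Theorem \ref{th3}). In that regime no fixed distribution of instances is hard, so the instance has to be built against the given method.

Section \ref{sec:def} defines the model and collects the Gaussian estimates. Section \ref{sec:low} proves the lower bounds, and Section \ref{sec:up} compares them with deterministic and randomized methods.

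\section{Assumptions and definitions}\label{sec:def}
\paragraph{Notation.} We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the natural logarithm. The letters $c$ and $C$ denote small and large positive absolute constants, which may differ between statements. The measure $\gamma$ is $N(0,\mathbf I_n/n)$. We set
\[
\zeta\triangleq\frac1{4m},\qquad \eta\triangleq\frac{\sqrt p+\sqrt{6\log(4m)}}{\sqrt n},\qquad \tau\triangleq\frac{2^{-15}}K .
\]

\begin{definition}\label{def1}
A \emph{deterministic $(K,S)$-method} makes at most $mK$ visits. At each visit, depending on all earlier answers, it chooses an index $i$, a length $\ell$, and a Borel map $q$ into $\{0,1\}^\ell$, and it receives $q(A_i,b_i)$. The lengths always sum to at most $mKS$. The output $\hat x\in X$ is any function of the answers.
\end{definition}
Products with $A_i$ and $A_i^T$, subgradients, proximal points, and projections onto the preimage sets are all admissible questions. Reported with $\mathcal O(\log n)$ bits per coordinate, they need $S=\mathcal O(n\log n)$ when $p\le n$. At this precision, $K$ cycles of PDIG form an $(\mathcal O(K),\mathcal O(n\log n))$-method.

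\begin{definition}\label{def2}
A \emph{cyclic method with memory $S$} visits the blocks in the order $1,\dots,m$ in every epoch and keeps a state of $S$ bits. Each visit replaces the state by a Borel function of the state, the current block, and the time. The output $\hat x\in X$ is a function of the final state. The initial state is fixed for a deterministic method and may contain a random seed for a randomized one.
\end{definition}

\begin{assumption}\label{assump1}
For suitable absolute constants $c,C>0$:\\
(a) $m\ge8$ and $p\ge64K$;\\
(b) $n\ge CK^3(p+\log m)$;\\
(c) $S\le cpn/K^3$.
\end{assumption}
A condition like (c) is necessary, because with $S$ of order $pn\log n/K$ a method can read all the data to polynomial accuracy. We use the following standard facts.

\begin{lemma}\label{conc}\cite{blm,ds}
Let $v\sim\gamma$ and let $F$ be $1$-Lipschitz. Then $\mathrm{Var}\,F(v)\le1/n$, and
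$\Pr\{F(v)\ge\E F(v)+r\}\le e^{-nr^2/2}$ for $r\ge0$. A matrix with at most $n$ independent rows of law $\gamma$ has expected norm at most $2$.
\end{lemma}

\begin{lemma}\label{gauss}
Let $v\sim\gamma$.\\
(a) If $M$ has at most $p$ rows, then $\|Mv\|\le\eta\|M\|$ except with probability $\zeta^3$.\\
(b) $|\|v\|-1|\le\eta$ except with probability $2\zeta^3$.\\
(c) If $G$ is Borel and $\gamma(G)\ge e^{-\alpha}$, then $\dist_G(v)\le\sqrt{2\alpha/n}+\eta$ except with probability $\zeta^3$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{conc} with $r=\sqrt{6\log(4m)/n}$, for which the tail bound is $\zeta^3$. It remains to estimate the means. In (a), $\E\|Mv\|\le\|M\|\sqrt{p/n}$. In (b), the variance bound gives $1-1/n\le\E\|v\|\le1$. In (c), the lower tail of $F=\dist_G$ gives $e^{-\alpha}\le\Pr\{F=0\}\le e^{-n(\E F)^2/2}$.
\end{proof}

\section{Lower bound analysis}\label{sec:low}
We first state the two main results.

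\begin{theorem}\label{th1}
Suppose Assumption \ref{assump1} holds. For each of the following problems and every deterministic $(K,S)$-method, there is an instance on which the output $\hat x$ satisfies the stated bound.\\
(a) Example 1 with $\tau=2^{-15}/K$: the instance has a Slater point, and $\hat x$ has infeasibility at least $\tau\sqrt{m/2}$.\\
(b) Example 2: $f(\hat x)-\min_Xf\ge\tau m$.\\
(c) Example 3, provided also $n\ge CmK(p+\log m)$: $\|A\hat x-b\|\ge\tau\sqrt m/2$.
\end{theorem}

\begin{theorem}\label{th2}
Let $m\ge8$, $p\ge1$, $S\ge n\ge Cd^3$, and $K^3S\le cdn$. For every deterministic cyclic method with memory $S$ that runs for $K$ epochs, there is an instance of Example 3 with
\[
\|A\hat x-b\|\ \ge\ c\,\frac{\sqrt m}{K}\,\min\Big\{1,\sqrt{\frac{pn}{K^3S}}\Big\}.
\]
\end{theorem}

The instances hide an approximate chain
\[
\langle v_0,x\rangle=\beta,\qquad\langle v_t-v_{t-1},x\rangle=0\quad(1\le t\le k),\qquad k\triangleq16K,\quad\beta\triangleq\frac1{8\sqrt k},
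\]
with nearly orthonormal vectors $v_t$. The last vector is chosen after the output is known. The difficulty is that arbitrary answers may already have excluded the row $v_t-v_{t-1}$ from every block. We will show that many blocks can still contain a nearby row, up to sign and scale.

\begin{definition}
A \emph{table} is a $(p-1)\times n$ matrix of norm at most $4$. A \emph{family} $\F$ is a set of tables in which the rows outside an index set $J$ are fixed and the \emph{free} rows, indexed by $J$, range over a Borel set of positive $\gamma^{J}$-measure. This measure is the \emph{mass} $\mu(\F)$. Fixing a free row $j$ to the value $a$ gives the section $\F[j\gets a]$, whose mass is measured on the remaining free rows. To \emph{trim} $\F$ by $v$ is to replace it by $\{M\in\F:\|Mv\|\le4\eta\}$. The vector $v$ is \emph{harmless} for $\F$ if trimming keeps at least half of the mass.
\end{definition}

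\begin{lemma}\label{family}
Let $\F$ be a family of mass $\mu$.\\
(a) A vector $v\sim\gamma$ is harmless for $\F$ except with probability $2\zeta^3$.\\
(b) Suppose $|J|\ge p/2$, and let $h\in\R^n$. There are $j\in J$, $s\in\{-1,1\}$, and a Borel set $G$ with $\gamma(G)\ge\frac12(\mu/2)^{2/p}$ such that
\[
\mu(\F[j\gets a])\ge\frac{\mu}{2p}\quad\mbox{and}\quad s\langle a,h\rangle\le0\qquad\mbox{for all }a\in G.
\]
\end{lemma}
\begin{proof}
(a) By Lemma \ref{gauss}(a) and Fubini's theorem, trimming removes an expected fraction at most $\zeta^3$ of the mass. Apply Markov's inequality.

(b) For $j\in J$, let $W_j$ be the set of $a$ whose section at row $j$ has mass at least $\mu/(2p)$. The tables with row $j$ outside $W_j$ have total mass at most $\mu/(2p)$. Removing them for all $j$ leaves mass at least $\mu/2$, so $\prod_{j\in J}\gamma(W_j)\ge\mu/2$. Hence $\gamma(W_j)\ge(\mu/2)^{2/p}$ for some $j$. One of the two halfspaces $\{\pm\langle a,h\rangle\le0\}$ contains at least half of the measure of $W_j$. Let $G$ be that part.
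\end{proof}

The next lemma contains the main construction.

\begin{lemma}\label{main}
Suppose Assumption \ref{assump1} holds. For every deterministic $(K,S)$-method there are blocks $(A_i,b_i)$ with $\|A_i\|\le1$, and a point $x^\circ$ with $\|x^\circ\|\le1/4$, such that the output on these blocks satisfies
\[
\max_i\|A_ix^\circ-b_i\|\le2\eta\sqrt K,\qquad\sum_{i=1}^m\|A_i\hat x-b_i\|\ge2\tau m .
\]
\end{lemma}
\begin{proof}
Put $\rho\triangleq5\sqrt{KS/(pn)}+3\eta$. With suitable constants, Assumption \ref{assump1} gives
\begin{align}\label{small}
4k\le p\le n,\qquad\eta\le10^{-3}k^{-3/2},\qquad\rho\le10^{-2}k^{-1}.
\end{align}
The blocks will be
\[
A_i=\frac15\begin{bmatrix}v_0^T\\ M_i\end{bmatrix},\qquad b_i=\frac15\begin{bmatrix}\beta\\0\end{bmatrix},
\]
where $M_i$ is a table and $\|v_0\|\le2$, so that $\|A_i\|\le1$. The vector $v_0$ is fixed before the first visit. From then on, a question to block $i$ is a Borel function of $M_i$.

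The adversary in Algorithm \ref{alg1} keeps for each block a family $\F_i$ of tables consistent with all answers given. Initially $\F_i$ contains all tables, and it has mass at least $1/2$ by Lemma \ref{conc} and Markov's inequality. Block $i$ is in \emph{class $t$} if $i\equiv t\pmod 2$. It is \emph{light} as long as its answers total at most $8KS$ bits. We write
\[
u_t\triangleq(v_t-v_{t-1})/\sqrt2,\qquad w_t\triangleq(v_t+v_{t-1})/\sqrt2 .
\]
The maps $a_i(\cdot)$ and the properties (P1)--(P4) used in the algorithm are defined below, as we verify by induction that every step can be carried out.

\begin{algorithm}[htbp]
\caption{Adversary for a deterministic $(K,S)$-method}\label{alg1}
{\bf input:} the method; set $I_0=\emptyset$ and $h_{-2}=h_{-1}=h_0=0$\\
{\bf for} $t=0,\dots,k$ {\bf do}
\begin{enumerate}\itemsep0pt
\item If $t<k$, \emph{prepare} each light block $i$ of class $t+1$: apply Lemma \ref{family}(b) to $\F_i$ and $h_{t-1}$, obtaining $(j_i,s_i,G_i)$.
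\item Choose $v_t$ satisfying (P1)--(P4).
\item For $i\in I_t$, replace $\F_i$ by $\F_i[j_i\gets a_i(u_t)]$ and then trim it by $w_t$. Trim the other families of class $t$ by $v_t$. If $t\ge1$, set
\[
h_t\gets h_{t-2}+\frac1{|I_t|}\sum_{i\in I_t}\big(s_ia_i(u_t)-u_t\big).
\]
\item If $t<k$, serve the next $\lfloor m/8\rfloor$ visits, or all remaining ones if there are fewer. Trim a family of class $t+1$ by $v_t$ just before its first visit in this step. At each visit, give an answer of largest mass and keep only the tables that produce it.
\item Let $I_{t+1}$ be the set of blocks prepared in step 1 and not visited in step 4. Trim by $v_t$ the families of class $t+1$ that are outside $I_{t+1}$ and were not visited in step 4.
\end{enumerate}
{\bf end for}
\end{algorithm}

\emph{Counting visits.} Since $k\lfloor m/8\rfloor\ge mK$, the output $\hat x$ is determined before $v_k$ is chosen. At most $m/8$ blocks ever cease to be light. Therefore
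\begin{align}\label{many}
|I_t|\ge\lfloor m/2\rfloor-m/8-m/8\ge m/8\qquad(1\le t\le k).
\end{align}
The family of a block in $I_t$ does not change between its preparation and the moment its row $j_i$ is fixed.

\emph{Size of the sets $G_i$.} A family is trimmed at most $k+1$ times and has at most $k$ rows fixed. In particular, at least $p-1-k\ge p/2$ rows remain free. Properties (P2) and (P3) below ensure that each trimming keeps half of the mass. Fixing a row costs a factor at most $2p$, and an answer of $\ell$ bits costs a factor at most $2^\ell$. A light block thus has $\mu(\F_i)/2\ge2^{-8KS-3}(4p)^{-k}$, and
\[
\log\frac1{\gamma(G_i)}\le\log2+\frac2p\big((8KS+3)\log2+k\log(4p)\big)\le\frac{12KS}p+\frac p2 .
\]
By Lemma \ref{gauss}(c) and the symmetry of $\gamma$, a vector $u\sim\gamma$ lies within $\rho-\eta$ of $s_iG_i$ except with probability $\zeta^3$. Fix a sequence that is dense in $G_i$, and let $a_i(u)$ be its first element $a$ with $\|s_ia-u\|\le\rho$. This map is Borel and is defined outside a set of measure at most $\zeta^3$.

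\emph{Choice of $v_t$.} Let block $i$ be prepared. For a pair $(v,v')$, put $u=(v'-v)/\sqrt2$ and $w=(v'+v)/\sqrt2$. Call the pair \emph{good for $i$} if $a_i(u)$ is defined and $w$ is harmless for $\F_i[j_i\gets a_i(u)]$. If $v,v'$ are independent with law $\gamma$, then so are $u,w$. The section depends on $u$ only. Lemma \ref{family}(a), applied conditionally on $u$, therefore shows that the pair fails to be good with probability at most $3\zeta^3\le\zeta^2$.

Call $v$ \emph{promising for $i$} if $\gamma\{v':(v,v')\mbox{ is not good for }i\}\le\zeta$. By Markov's inequality, $v\sim\gamma$ is promising except with probability $\zeta$.

Let $V_t$ be the span of $v_0,\dots,v_{t-1},h_{t-1},h_{t-2}$, together with $\hat x$ if $t=k$. Its dimension is at most $k+3\le p$. We require:
\begin{itemize}\itemsep0pt
\item[(P1)] $|\|v_t\|-1|\le\eta$, and the projection of $v_t$ onto $V_t$ has norm at most $\eta$;
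\item[(P2)] $v_t$ is harmless for the current family of every block outside $I_t$;
\item[(P3)] $(v_{t-1},v_t)$ is good for every $i\in I_t$;
\item[(P4)] $v_t$ is promising for every block just prepared in step 1.
\end{itemize}
For $v_t\sim\gamma$, these fail with probabilities at most $3\zeta^3$, $2m\zeta^3$, $m\zeta$, and $m\zeta$. The bound for (P3) is property (P4) of $v_{t-1}$. The sum is less than one, so a suitable $v_t$ exists. Each trimming by $v_t$ is applied to a family that has not changed since $v_t$ was chosen, so (P2) applies to it. This completes the induction.

All final families have positive mass. Pick any $M_i\in\F_i$. On this instance the method receives exactly the answers given by the adversary, and so it outputs $\hat x$.

\emph{A nearly feasible point.} Let $x^\circ\triangleq\beta\sum_{t=0}^kv_t$. By (P1), $|\langle v_r,v_t\rangle|\le\eta(1+\eta)$ for $r\ne t$. With \eqref{small} this gives
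\[
\Big\|\sum_tv_t\Big\|^2\le(k+1)(1+\eta)(1+\eta+k\eta)\le4k,\qquad\Big|\Big\langle v_0,\sum_tv_t\Big\rangle-1\Big|\le5k\eta .
\]
In particular $\|x^\circ\|\le1/4$. Fix a block $i$. The pairs $\{t-1,t\}$ with $i\in I_t$ are disjoint, since these values of $t$ have the same parity. For each such pair, trimming by $w_t$ gave $\|M_i(v_{t-1}+v_t)\|\le8\eta$. For every index $t$ outside these pairs, $\F_i$ was trimmed by $v_t$, so $\|M_iv_t\|\le4\eta$. Consequently
\[
\|A_ix^\circ-b_i\|\le\frac\beta5\big(5k\eta+4(k+1)\eta\big)\le2\eta\sqrt K .
\]

\emph{Accumulated error.} For $t\ge1$ we have $\|h_t-h_{t-2}\|\le\rho$. The blocks in $I_t$ were prepared with the vector $h_{t-2}$, so $s_i\langle a_i(u_t),h_{t-2}\rangle\le0$. Since $h_{t-2}$ belongs to both $V_{t-1}$ and $V_t$, property (P1) yields
\[
\langle h_t-h_{t-2},h_{t-2}\rangle\le-\langle u_t,h_{t-2}\rangle\le\sqrt2\,\eta\|h_{t-2}\| .
\]
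Let $R\triangleq\max_t\|h_t\|$. Then $\|h_t\|^2\le\|h_{t-2}\|^2+3\eta R+\rho^2$. Summing gives $R^2\le3k\eta R+k\rho^2$, and therefore
\begin{align}\label{defect}
R\le3k\eta+\rho\sqrt k\le0.013/\sqrt k .
\end{align}

\emph{A dual certificate.} Define $y_i\in\R^p$ as follows. Its first entry is $1/m$. For each $t$ with $i\in I_t$, its entry at the row fixed in iteration $t$ is $\sqrt2s_i/|I_t|$, with the sign $s_i$ used in that iteration. All other entries are zero. These rows are distinct, so \eqref{many} gives $\|y_i\|^2\le(1+128k)/m^2\le144k/m^2$. The chain telescopes:
\[
5\sum_iA_i^Ty_i=v_0+\sqrt2\sum_{t=1}^k(u_t+h_t-h_{t-2})=v_k+\sqrt2(h_k+h_{k-1}),\qquad5\sum_i\langle y_i,b_i\rangle=\beta .
\]
As $\hat x\in V_k$ and $\|\hat x\|\le1$, we have $|\langle v_k,\hat x\rangle|\le\eta$. Using \eqref{small} and \eqref{defect},
\[
\frac{60\sqrt k}m\sum_i\|A_i\hat x-b_i\|\ \ge\ 5\sum_i\langle y_i,b_i-A_i\hat x\rangle\ \ge\ \beta-\eta-2\sqrt2R\ \ge\ \frac1{16\sqrt k}.
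\]
Thus $\sum_i\|A_i\hat x-b_i\|\ge m/(960k)\ge2^{-14}m/K=2\tau m$.
\end{proof}

Both theorems follow from Lemma \ref{main}.

\paragraph{Proof of Theorem \ref{th1}.} Take $C$ in Assumption \ref{assump1} so large that $2\eta\sqrt K<\tau$. In Example 1, the point $x^\circ$ is then a Slater point. By the Cauchy--Schwarz inequality, the infeasibility of $\hat x$ is at least
\[
\frac1{\sqrt{2m}}\sum_i\big(\|A_i\hat x-b_i\|-\tau\big)\ge\tau\sqrt{m/2}.
\]
In Example 2, $f(\hat x)-f(x^\circ)\ge2\tau m-\tau m$. This proves (a) and (b).

For (c), write the variable as $(x,z)$, where $x\in\R^{n-d}$ and $z=(z_1,\dots,z_m)\in\R^d$. Note that $n-d\ge n/2$. Put $\lambda=\min\{1,\tau\sqrt m\}$, and associate with blocks $(A_i,b_i)$ in dimension $n-d$ the equations
\[
\tfrac12(A_ix+\lambda z_i)=\tfrac12b_i,\qquad i=1,\dots,m .
\]
Their blocks have norm at most one. Running the given method on these equations and discarding $\hat z$ defines a $(K,S)$-method in dimension $n-d$. After adjusting the constants, Lemma \ref{main} applies to it, with $\eta$ computed in that dimension. The point $(x^\circ,z^\circ)$ with $z^\circ=(b-Ax^\circ)/\lambda$ solves the equations exactly. The two lower bounds on $n$ give
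\[
\|z^\circ\|\le2\eta\sqrt K\max\{\sqrt m,1/\tau\}\le1/4,
\]
so this solution has norm at most $1/2$. The residual of the output is at least $\frac12(\|A\hat x-b\|-\lambda)\ge\frac12(2\tau\sqrt m-\tau\sqrt m)$.\qed

\paragraph{Proof of Theorem \ref{th2}.} Let $p'=\lceil C_1K^3S/n\rceil$ with a large absolute constant $C_1$, and put $g=\lceil p'/p\rceil$ and $m'=\lfloor m/g\rfloor$. If $c$ is small enough, then $p'\le d/16$. Hence $g\le\lceil m/16\rceil\le m/8$, so $m'\ge8$ and $m'\ge\frac m4\min\{1,p/p'\}$.

Given $m'$ blocks with $p'$ rows each, cut each into $g$ consecutive blocks with $p$ rows, padding with zero rows and zero blocks as needed. Passing through one large block maps the current state to a new state of $S$ bits. This is one question in the sense of Definition \ref{def1}. The cyclic method is therefore a $(K,S)$-method for the large blocks.

The choice of $p'$ gives parts (a) and (c) of Assumption \ref{assump1} for $(m',p')$. The conditions on $n$ hold because $(K^3+m'K)(p'+\log m')\le4d^3$. Theorem \ref{th1}(c) now gives residual at least $\tau\sqrt{m'}/2$, which is the claim.\qed

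\section{Comparison with upper bounds}\label{sec:up}
We compare the lower bounds with two classical methods for linear equations. The first is the Lanczos process, with the treatment of large eigenvalues from \cite{al}. The second solves a sketched dual ridge problem, as in \cite{ldfu}, using the sketch of \cite{ams}. The methods are not new. We give proofs to confirm that they fit the finite-memory model.

\begin{theorem}\label{th3}
For Example 3, there are cyclic methods with memory $\mathcal O(n\log n)$ and the following guarantees.\\
(a) If $n\ge Kd$, a deterministic method has residual at most $C\frac{\sqrt m}K\min\{1,\sqrt{p/K}\}$ after $K$ epochs.\\
(b) If $0<\epsilon\le1$ and $n\ge d^3/\epsilon^4$, a randomized method has residual at most $\epsilon$ after two epochs, with probability at least $0.9$.
\end{theorem}
\begin{proof}
Let $H=AA^T$, so that $\|H\|\le m$ and $\mathrm{tr}\,H\le d$. Write $b=Ax^*$ with $\|x^*\|\le1/2$. If $y$ is determined by the state and has norm polynomial in $n$, one epoch computes $A^Ty$ and a second computes $Hy$. With $\mathcal O(\log n)$ bits per coordinate, the rounding errors are below any prescribed inverse polynomial in $n$.

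(a) If $K<6$, output $0$. Otherwise let $j=\lfloor(K-2)/4\rfloor$ and $\theta=n^{-4}$, and compute all vectors to accuracy $\theta/(10n)$. In the first epoch store an approximation $\tilde b$ of $b$, and output $0$ if $\tilde b=0$. Put $q_1=\tilde b/\|\tilde b\|$. For $r=1,\dots,2j$, store an approximation $g_r$ of $Hq_r$, and obtain $q_{r+1}$ by orthonormalizing $g_r$ against $q_1,\dots,q_r$. Let $Q_r=\mathrm{span}\{q_1,\dots,q_r\}$. If $g_r\in Q_r$, stop and let all later spaces equal $Q_r$. The stored vectors determine the $q_r$ and occupy $\mathcal O(Kd\log n)$ bits.

Let $e_r$ be the component of $Hq_r$ orthogonal to $Q_{r+1}$, and let $F=\sum_re_rq_r^T$. Then $\|F\|\le\theta/10$. The symmetric matrix $H'=H-F-F^T+2\theta\mathbf I$ maps $Q_r$ into $Q_{r+1}$ for $r\le2j$. It equals $H+E^2$ for a symmetric $E$ with $\theta\mathbf I\preceq E^2\preceq3\theta\mathbf I$. With $A'=[A,E]$ we have $H'=A'A'^T$ and $\tilde b=A'x'$, where $x'=(x^*,E^{-1}(\tilde b-b))$ has norm at most $0.6$.

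Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H'$. If $j<d$, put $L=\lambda_{j+1}\le\min\{m,d/j\}+3\theta$ and define polynomials
\[
\pi(\lambda)=\pi_0(\lambda)\prod_{r\le j}(1-\lambda/\lambda_r),\qquad\pi_0(L\sin^2\phi)=\Big(\frac{\sin j\phi}{j\sin\phi}\Big)^2 .
\]
If $j\ge d$, put $L=0$ and $\pi(\lambda)=\prod_{r\le d}(1-\lambda/\lambda_r)$. In both cases $\deg\pi\le2j$ and $\pi(0)=1$. On the spectrum of $H'$ we have $0\le\pi\le1$ and $\sqrt\lambda\,\pi(\lambda)\le\sqrt L/j$. Hence $y=H'^{-1}(\mathbf I-\pi(H'))\tilde b$ lies in $Q_{2j}$ and satisfies
\[
y^TH'y\le0.36,\qquad\|y\|\le\theta^{-1/2},\qquad\|Hy-\tilde b\|\le\sqrt L/j+3\sqrt\theta .
\]
The method knows the linear map $\hat H:q_r\mapsto g_r$, which is within $\theta/10$ of $H$ on $Q_{2j}$. It chooses $\hat y\in Q_{2j}$ to minimize $\|\hat H\hat y-\tilde b\|$ subject to $\|\hat y\|\le\theta^{-1/2}$ and $\hat y^T\hat H\hat y\le1/2$. The vector $y$ is feasible for this problem. Thus $\|A^T\hat y\|^2\le0.6$ and $\|H\hat y-b\|\le\sqrt L/j+\mathcal O(n^{-2})$. A final epoch computes the output $A^T\hat y$, for a total of $4j+2\le K$ epochs. Since $n\ge K$, the stated bound follows.

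(b) Let $\ell=\lceil2000d^2/\epsilon^4\rceil$. Let $Z\in\R^{n\times\ell}$ have four-wise independent entries, uniform on $\{\pm\ell^{-1/2}\}$, generated from a seed of $\mathcal O(\log n)$ bits. The first epoch stores $b$ and $AZ$, which are $\mathcal O(n)$ numbers. Each entry of $AZZ^TA^T-H$ has mean zero and variance at most $2/\ell$. By Markov's inequality, this matrix has Frobenius norm at most $\epsilon^2/10$ with probability at least $0.9$. In that event, the Gram matrix $\tilde H$ of the rounded sketch satisfies $\|\tilde H-H\|\le\epsilon^2/8$. For $y=(\tilde H+\epsilon^2\mathbf I)^{-1}b$ we get
\[
\|A^Ty\|^2+\tfrac78\epsilon^2\|y\|^2\le\langle y,b\rangle\le\tfrac12\|A^Ty\| .
\]
Hence $\|A^Ty\|\le1/2$ and $\epsilon^2\|y\|^2\le1/14$, so $\|Hy-b\|\le\frac98\epsilon^2\|y\|\le\epsilon/3$. The second epoch computes $A^Ty$, and the method outputs its projection onto $X$. The margins absorb the rounding of $b$ and of $A^Ty$.
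\end{proof}

A cyclic method with memory $S$ is a $(K,S)$-method. Theorems \ref{th1}(c) and \ref{th3}(a) therefore determine the optimal deterministic rate, while Theorems \ref{th2} and \ref{th3}(b) separate deterministic from randomized methods.

\begin{corollary}
(a) Under the hypotheses of Theorem \ref{th1}(c), if $S\ge Cn\log n$, the best worst-case residual of a deterministic $(K,S)$-method is $\Theta(\sqrt m/K)$.\\
(b) Consider Example 3 with $p=1$, $n=m^5$, and $m$ large. With memory $\mathcal O(n\log n)$, a randomized cyclic method reaches residual $m^{-1/2}$ in two epochs with probability at least $0.9$, whereas every deterministic cyclic method needs $\Omega((m/\log m)^{1/3})$ epochs.
\end{corollary}
\begin{proof}
Only the last assertion needs a computation. Take $S=\Theta(n\log n)$. If $K^3S\le cmn$, Theorem \ref{th2} gives residual $\Omega(1/K)=\Omega(m^{-1/3})$, which exceeds $m^{-1/2}$ for large $m$.
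\end{proof}

\section{Concluding remarks}
Under Assumption \ref{assump1}, no deterministic change to PDIG, whether in its order, its memory, or its local computations, brings the worst-case infeasibility below order $\sqrt m/K$. For sufficiently wide linear systems and answers of $\mathcal O(n\log n)$ bits, this rate is attained, and a seed of $\mathcal O(\log n)$ random bits removes the obstruction.

Two gaps remain. Our bound allows $pn/K^3$ bits per visit up to a constant, while reading all the data takes about $pn\log n/K$, and we do not know where between these values the rate first improves. For single-row constraints and memory $\mathcal O(n\log n)$, in the range of Theorem \ref{th2}, the optimal deterministic residual lies between $c\sqrt{m/\log n}\,K^{-5/2}$ and $C\sqrt m\,K^{-3/2}$.

\begin{thebibliography}{99}
\bibitem{ak} Alistarh, D., Korhonen, J.H.: Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222 (2020)

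\bibitem{ams} Alon, N., Matias, Y., Szegedy, M.: The space complexity of approximating the frequency moments. Journal of Computer and System Sciences \textbf{58}(1), 137--147 (1999)

\bibitem{as} Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. arXiv:1506.01900 (2015)

\bibitem{akz} Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. arXiv:1903.05617 (2019)

\bibitem{al} Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numerische Mathematik \textbf{48}, 499--523 (1986)

\bibitem{blm} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

\bibitem{dkshamir} Dagan, Y., Kur, G., Shamir, O.: Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498 (2019)

\bibitem{ds} Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol.~1, pp. 317--366. North-Holland (2001)

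\bibitem{dem} Derezi\'nski, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)

\bibitem{pdig} Jalilzadeh, A.: Primal-dual incremental gradient method for nonsmooth and convex optimization problems. arXiv:2011.02059 (2020)

\bibitem{ldfu} Lu, Y., Dhillon, P., Foster, D.P., Ungar, L.: Faster ridge regression via the subsampled randomized Hadamard transform. In: Advances in Neural Information Processing Systems (2013)

\bibitem{nem} Nemirovski, A.: Information-based complexity of linear operator equations. Journal of Complexity \textbf{8}(2), 153--175 (1992)

\bibitem{ox} Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. arXiv:1808.02901 (2018)

\bibitem{rm} Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. Combinatorica \textbf{19}(3), 403--435 (1999)

\bibitem{sy} Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130 (2016)

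\bibitem{vww} Vempala, S.S., Wang, R., Woodruff, D.P.: The communication complexity of optimization. arXiv:1906.05832 (2019)

\bibitem{ws} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003 (2016)
\end{thebibliography}
\end{document}
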